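# A short proof of the repair theorem for the Lagrangian split: The case of two or more vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short, self-contained proof of the main theorem of Bouzid, Aït Haddadene and Salhi on splitting a circular giant tour of $n$ customers into exactly $m$ capacity-feasible routes. For $m\ge2$, their repair algorithm finds such a split, or correctly reports that none exists, in $O(n(m+h))$ time. Here $h$ is the ratio of the capacity to the smallest demand, rounded up. The proof unrolls the tour onto the integers and uses the monotonicity of one function. For $m=1$, the published algorithm can cycle, but one comparison decides feasibility.

*Keywords:* Vehicle routing; Giant tour; Repair algorithm; Circular arc cover

## 1. Introduction

Many heuristics for the capacitated vehicle routing problem first arrange the customers in a giant tour and then cut that tour into routes (see Beasley [1] and the review by Prins et al. [2]). When the first customer is fixed, Vidal [3] computes an optimal split in $O(n)$ time, or in $O(nm)$ time with at most $m$ vehicles.

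Bouzid et al. [4] considered a circular tour and exactly $m$ vehicles. Their Lagrangian method produces splits that may violate the capacity and passes them to a repair algorithm. Theorem 1 of [4] asserts the correctness and running time of this algorithm. Its proof uses pivots, a circular distance and a notion of induced vector. It goes through three propositions and a lemma proved by a backward chain of contradictions. We know of no other proof.

The closest related work concerns covering a circle with the fewest arcs (see Lee and Lee [5]). There, the greedy method is optimal from a suitable start and uses at most one extra arc from any start (see Lemma 2.7 in Agarwal and Har-Peled [6]). Robson et al. [7] express the greedy step as a monotone function on the unrolled circle, a device also used by de Berg et al. [8]. We borrow this device, and inequalities (5) and (6) below are versions of those two greedy facts. The covering results do not themselves give the repair theorem, since the repair algorithm also makes cost-driven moves and must keep exactly $m$ distinct cuts in circular order.

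In this study, we analyse the same algorithm using only this monotone function and a formula for the positions to which a cut can be moved. Propositions 2 and 3 and Lemma 1 of [4] are replaced by the single inequality (6). We also observe that, when the first loop fails, the vector it leaves behind shows that the vectors of the second loop never wrap around the tour. This point is needed but is not checked in [4]. No cited result is used in the proof.

Section 2 states the split problem. Section 3 contains the algorithm, the proof and an example, and Section 4 concludes.

## 2. The splitting of a giant tour

### 2.1. Definitions

Let $T=(T_1,\dots,T_n)$ be a circular tour and $Q$ the vehicle capacity. Customer $T_i$ has demand $q_i$, with $0\le q_i\le Q$, and cutting after $T_i$ costs $\delta_i$. Every integer represents a *position* modulo $n$, and $q$ and $\delta$ are extended periodically. Put $h=\lceil Q/\min_i q_i\rceil$, with $h=\infty$ if some demand is zero.

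The *compatibility set* $\mathcal C(i)$ consists of the positions of the integers $j$ with $i<j\le i+n$ and $q_{i+1}+\dots+q_j\le Q$. The *fixing region* of two positions $a$ and $b$ is
$$\mathcal R(a,b)=\{j\in\mathcal C(a):\ b\in\mathcal C(j)\}.$$

A *split vector* lists $m$ distinct positions in circular order. We write it as integers $v_1<\dots<v_m<v_1+n$ and extend it to all integer indices by
$$v_{k+m}=v_k+n.$$
An assignment to one entry also updates its translates. *Route $k$* serves the positions $v_k+1,\dots,v_{k+1}$, so routes $k$ and $k+m$ are the same route.

### 2.2. Formulation of the split problem

The problem *Split*$(T)$ of [4] is to minimise $\sum_{i=1}^n\delta_iy_i$ over $y\in\{0,1\}^n$ subject to
$$\sum_{i=1}^n y_i=m,\qquad \sum_{j\in\mathcal C(i)}y_j\ge y_i\quad(i=1,\dots,n).\tag{1}$$
A split vector is *feasible* if the indicator vector of its positions satisfies (1).

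If the total demand is at most $Q$, every split vector is feasible and the repair algorithm returns its input after one scan. We therefore assume that the total demand exceeds $Q$, and define on the integers
$$f(x)=\max\{j\ge x:\ q_{x+1}+\dots+q_j\le Q\}.$$
Since $0\le q_i\le Q$,
$$f\text{ is nondecreasing},\qquad x<f(x)<x+n,\qquad f(x+n)=f(x)+n.\tag{2}$$
We write $f^r$ for the $r$-th iterate of $f$.

The set $\mathcal C(x)$ is represented by $x+1,\dots,f(x)$. Thus (1) asks that the cut following $v_k$ come no later than $f(v_k)$. In other words, $v$ is feasible if and only if
$$v_{k+1}\le f(v_k)\quad\text{for all }k.\tag{3}$$
Route $k$ is called *feasible* if its inequality in (3) holds, and *overloaded* otherwise.

## 3. The repair algorithm

### 3.1. The fixing region

Proposition 1 describes the move that both loops of the algorithm use.

**Proposition 1.** *Let $m\ge2$ and let $v$ be a split vector with $f(v_k)<v_{k+2}$. Then $\mathcal R(v_k,v_{k+2})$ is represented by the integers $j$ such that*
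$$v_k<j\le f(v_k)\quad\text{and}\quad v_{k+2}\le f(j).\tag{4}$$
*For any such $j$, setting $v_{k+1}:=j$ gives a split vector in which routes $k$ and $k+1$ are feasible and the other routes are unchanged.*

**Proof.** The first condition in (4) describes $\mathcal C(v_k)$. It implies $v_k<j<v_{k+2}\le v_k+n<j+n$. Hence $v_{k+2}\in\mathcal C(j)$ exactly when $v_{k+2}\le f(j)$, and the assignment preserves the order of the cuts. The two new routes are feasible by (4). □

### 3.2. The algorithm

Algorithm 1 is the repair algorithm of [4] in the present notation, with $f$ in place of their $\overline\eta$. The exit test of their second loop is printed as $j=\alpha$. We read it as $i=\alpha$, since $i$ is the loop variable. We call $k$ the *pointer*, line 6 a *fix* and line 8 a *push*. A *cheapest* element is one minimising $\delta_j$, with ties broken arbitrarily.

**Algorithm 1.** Repair of a split vector $v$ (Bouzid et al. [4]).

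```
 1  k := 1;  t := 0
 2  repeat
 3      if no route is overloaded then return (v, true)
 4      advance k to the first overloaded route among k, k+1, ...
 5      if R(v[k], v[k+2]) is nonempty then
 6          v[k+1] := its cheapest element;  t := 0;  k := k+2
 7      else
 8          v[k+1] := f(v[k]);  t := t+1;  k := k+1
 9  until t = m
10  α := v[k+1]
11  for i := α+1, ..., α+n−1 do
12      (v[1], ..., v[m]) := (i, f(i), ..., f^(m−1)(i))
13      if R(v[m], v[m+2]) is nonempty then
14          v[m+1] := its cheapest element;  return (v, true)
15  return (v, false)
```

**Theorem 1.** *Let $2\le m\le n$. Started from any split vector, Algorithm 1 returns a feasible split vector if Split$(T)$ is feasible, and returns false otherwise. It runs in $O(n(m+h))$ time.*

**Proof.** *The first loop.* After line 4 we have $f(v_k)<v_{k+1}<v_{k+2}$. So Proposition 1 applies, and both moves leave $v$ a split vector. A fix makes routes $k$ and $k+1$ feasible, and the pointer steps over both. A push makes route $k$ feasible and changes just one other route, on which the pointer lands. Line 4 steps over feasible routes only. Hence every route that the pointer has stepped over is feasible, except possibly the one on which it stands.

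After $m$ iterations the pointer has stepped over all routes. From then on, a single fix makes $v$ feasible, while at most $m$ successive pushes bring $t$ to $m$. So within $2m+1$ iterations the loop either returns a feasible vector or ends with $t=m$.

*The vector left when $t=m$.* A push occurs only if $j=f(v_k)$ fails (4), that is, if $f(f(v_k))<v_{k+2}$. The pointer then lands on an overloaded route, and line 4 does not move it. Thus the last $m$ pushes treated the $m$ routes in turn, giving each route $j$ the equality $v_{j+1}=f(v_j)$. Only the first of these routes has changed since its treatment, and it is overloaded because the pointer has just landed on it. Therefore $f(v_j)\le v_{j+1}$ for all $j$. For any integer $x$, choose $j$ with $v_j<x\le v_{j+1}$. Monotonicity gives
$$f^{m-1}(x)\le v_{j+m}=v_j+n<x+n.\tag{5}$$

*The second loop.* By (5) with $x=i$, line 12 produces a split vector. By (5) with $x=f(i)$, this vector satisfies $f(v_m)<v_{m+2}$, so Proposition 1 applies with $k=m$. Line 14 therefore makes routes $m$ and $1$ feasible. The other routes are feasible by construction, so any vector returned there is feasible.

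Conversely, suppose that a feasible split vector $w$ exists. It has at least two positions and line 11 omits only one, so we may number it with $w_1=i$ for some $i$ in line 11. By (3) and monotonicity,
$$i+n=w_{m+1}\le f^m(i).\tag{6}$$
For this $i$, the vector of line 12 satisfies $v_m<i+n\le f(v_m)$ and $v_{m+2}=f(i+n)$. So $j=i+n$ satisfies (4), and the algorithm returns true at this iteration at the latest.

*Running time.* As $f$ is monotone and $f(x)<x+n$, one sweep with two indices tabulates it in $O(n)$ time. A fixing region is found by testing the $f(v_k)-v_k\le h$ candidates in (4). The two loops have at most $(2m+1)+(n-1)\le3n$ iterations, each costing $O(m+h)$. □

**Remark 1.** The term $h$ can be removed. By monotonicity, (4) has a solution if and only if $v_{k+2}\le f(f(v_k))$, so lines 5 and 13 can be evaluated in constant time. Regions are then enumerated only at lines 6 and 14, which happens $O(m)$ times at a cost of $O(n)$ each. This implementation runs in $O(nm)$ time, even when some demands are zero.

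**Remark 2.** The hypothesis $m\ge2$ is not stated in [4], but it is necessary. Take $m=1$, $n=2$ and $q_1=q_2=Q=1$. The only route is always overloaded, while $\mathcal R(1,1)=\{2\}$ and $\mathcal R(2,2)=\{1\}$. Line 6 is therefore repeated forever. For one vehicle, the algorithm should instead return its input if $\sum_iq_i\le Q$, and false otherwise.

### 3.3. An illustrative example

Let $n=5$, $m=2$, $Q=6$ and $q=(2,2,2,3,3)$, so that $f(1),\dots,f(5)$ equal $3,4,5,6,8$. Start from $v=(2,5)$, whose first route has load 8. The region $\mathcal R(2,7)$ is empty, and a push gives $v=(2,4)$. The region $\mathcal R(4,9)$ is also empty, and a second push sets $v_3=6$, that is, $v=(1,4)$. Now $t=m$, with $f(v_1)=3\le v_2$ and $f(v_2)=6=v_3$ as in the proof.

Since $\alpha$ represents position 4, the second loop starts at position 5 and builds $(5,8)$, up to translation by $n$. Its fixing region $\mathcal R(8,13)$ is represented by the single integer 10. The algorithm returns the routes $(T_1,T_2,T_3)$ and $(T_4,T_5)$, each of load 6.

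Inequality (5) does depend on the failure of the first loop. With four unit demands, $Q=2$ and $m=3$, line 12 would produce $(1,3,5)$ from $i=1$, which repeats a position. The proof shows that such an instance is always repaired in the first loop.

## 4. Conclusion

For two or more vehicles, the repair theorem follows from a pointer invariant and two uses of monotonicity. The vector left by a failed first loop bounds the iterates of $f$ from above, which keeps the cuts distinct and ordered. A feasible vector bounds them from below, which guarantees that a repair is found. The correctness proof uses the demands only through (2). It therefore also applies to other route constraints whose compatibility sets have the form $\{x+1,\dots,f(x)\}$ with $f$ satisfying (2).
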